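# A Short Proof of Zhang's Strong Duality and Dual Pricing Theorems in Semi-infinite Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a semi-infinite linear program, Zhang introduced the space $W$ of right-hand sides $r$ such that both $r$ and $-r$ give finite optimal values. Assuming that the given right-hand side $b$ lies in $W$, Zhang proved strong duality over $W$ and characterized the dual pricing property. We obtain both theorems from one application of the Hahn-Banach theorem that starts from a line. No dual solution has to be built on the span of the data, and the case analysis of the original proof disappears. The argument also reduces Zhang's three-parameter family of identities to one equation for each perturbation. When $b$ is only assumed to give a finite optimal value, we prove the corresponding results on a space that contains $W$ and $b$.

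**Keywords.** Semi-infinite programming; Strong duality; Dual pricing; Sublinear functions.

## 1 Introduction

Basu, Martin, and Ryan [2] asked how strong duality and dual pricing depend on the space in which the constraints of a semi-infinite linear program are placed. Their tool was Fourier-Motzkin elimination. Zhang [9] dispensed with elimination and introduced a constraint space $W$. For right-hand sides in $W$, Zhang proved strong duality [9, Theorem 4] and a necessary and sufficient condition for dual pricing [9, Theorem 6].

The proof in [9], which is the only earlier proof of this condition known to us, has four stages.

1. A functional is prescribed on the span of the columns and the right-hand side, and is shown to be well defined and positive.
2. A perturbation is adjoined, and positivity is examined again in five cases.
3. The functional is extended by the Hahn-Banach theorem.
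4. The functionals obtained for different step sizes are reconciled.

We keep only the third stage. The point is that a dual solution never overestimates an optimal value. If the optimal value is additive on two right-hand sides, a dual solution that is exact at their *sum* must therefore be exact at both. So only one value has to be prescribed, and the dual constraints then hold automatically. The whole proof consists of Lemmas 1–3 and Theorems 2 and 3. Its only outside ingredient is the Hahn-Banach theorem in the form already used in [9].

The individual ideas have precedents. Sublinearity of the optimal value appears in [2] and [9], and Zhang uses it as the Hahn-Banach majorant. Lemma 1 is a form of the classical relation between dual solutions and subgradients of the value function; see Rockafellar [6] and Shapiro [8]. Khanh et al. [4] give a recent algebraic treatment of conic duality through value functions. Supporting at a sum is the standard way to show that two vectors with $\|u+v\|=\|u\|+\|v\|$ have a common norming functional. Regions on which the value of a semi-infinite program is linear are studied by Goberna et al. [3]. Our contribution is the use of these ideas to remove the constructions in [9], together with the resulting one-equation test.

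Fix an index set $I$, functions $a^1,\dots,a^n\in\mathbb R^I$, and $c\in\mathbb R^n$. Write $Ax=\sum_k x_ka^k$, and let $\succeq$ be the pointwise order on $\mathbb R^I$. For $r\in\mathbb R^I$, consider

$$(SILP(r))\qquad OV(r)=\inf\{c^Tx \mid Ax\succeq r\}.$$

Let $F$ be the set of $r$ for which this problem is feasible, so that $OV=+\infty$ exactly outside $F$. **Throughout the paper, $b$ is a fixed right-hand side with $OV(b)$ finite.**

A *constraint space* is a subspace $Y\subseteq\mathbb R^I$ containing $U=\operatorname{span}(a^1,\dots,a^n,b)$. The associated dual problem [1, 2] ranges over linear functionals $\psi:Y\to\mathbb R$:

$$(DSILP(Y,b))\qquad \sup\{\psi(b)\mid \psi(a^k)=c_k \text{ for all } k,\ \ \psi(r)\ge0 \text{ for all } r\in Y \text{ with } r\succeq0\}.$$

**Definition 1** *The* strong duality property *holds on $Y$ if $(DSILP(Y,b))$ has an optimal solution with value $OV(b)$.*

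**Definition 2** *The* dual pricing property *holds on $Y$ if, for each $d\in Y$ with $b+d\in F$, there are an optimal solution $\psi$ of $(DSILP(Y,b))$ and a number $\hat\epsilon>0$ such that*

$$OV(b+\epsilon d)=\psi(b+\epsilon d)=OV(b)+\epsilon\psi(d)\qquad(0\le\epsilon\le\hat\epsilon).\tag{1}$$

Our first lemma is weak duality together with its converse.

**Lemma 1** *A linear functional $\psi$ on a constraint space $Y$ is dual feasible if and only if $\psi\le OV$ on $Y$.*

*Proof:* The inequality $\psi\le OV$ means that

$$\psi(r)\le c^Tx\quad\text{whenever } r\in Y \text{ and } Ax\succeq r.\tag{2}$$

A dual feasible $\psi$ satisfies (2), since $\psi(r)\le\psi(Ax)=c^Tx$. Conversely, (2) with $x=\pm e_k$ and $r=\pm a^k$ gives $\psi(a^k)=c_k$, and (2) with $x=0$ gives positivity. □

Say that a dual feasible $\psi$ is *tight at* $r$ if $\psi(r)=OV(r)$. By Lemma 1, a functional that is tight at $b$ is dual optimal. Thus Definition 1 asks for a dual feasible functional that is tight at $b$. Definition 2 asks for one that is tight on the segment from $b$ to $b+\hat\epsilon d$, since the second equality in (1) then follows from linearity.

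**Lemma 2** *The set $F$ is a convex cone containing every $Ax$. For $r,s\in F$ and $\lambda>0$, we have, in $[-\infty,\infty)$,*

$$OV(r+s)\le OV(r)+OV(s),\qquad OV(\lambda r)=\lambda\,OV(r).$$

*Proof:* The point $x$ is feasible for the right-hand side $Ax$. If $x$ is feasible for $r$ and $y$ for $s$, then $x+y$ is feasible for $r+s$. Also, $x$ is feasible for $r$ exactly when $\lambda x$ is feasible for $\lambda r$. Now take infima of the costs. □

## 2 The minimal constraint space

The following result is due to Basu et al. [2, Theorems 4.1 and 4.3] and is reproved in [9, Theorems 2 and 3]. Our proof of the main theorems does not depend on it. We include a brief argument because it is used in the extension at the end of Section 3.

**Theorem 1** *If $OV(b)$ is finite, then strong duality and dual pricing hold on $U$, and $(DSILP(U,b))$ has exactly one optimal solution.*

*Proof:* For $t>0$, the map $y\mapsto x+ty$ carries the feasible set for $b$ onto the feasible set for $Ax+tb$. Hence

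$$OV(Ax+tb)=c^Tx+t\,OV(b)\qquad(t>0).\tag{3}$$

Now let $t$ be any real number, and put $s=|t|+1$. If $Ax+tb\succeq0$, then $OV(Ax+(s+t)b)\ge OV(sb)$, because raising the right-hand side shrinks the feasible set. Evaluating both sides by (3) gives

$$Ax+tb\succeq0\ \Longrightarrow\ c^Tx+t\,OV(b)\ge0.\tag{4}$$

If $Ax+tb=0$, then (4) applies to both $(x,t)$ and $(-x,-t)$. So $\psi(Ax+tb)=c^Tx+t\,OV(b)$ is a well-defined linear functional on $U$. It is dual feasible by (4), and it is tight at $b$. Any optimal solution agrees with it on $a^1,\dots,a^n,b$, and hence on $U$. Finally, for $d=Ax+tb$, equation (3) shows that $\psi$ is tight at $b+\epsilon d$ whenever $1+\epsilon t>0$. □

## 3 Constraint spaces beyond $U$

Zhang's space is

$$W=\{r\in\mathbb R^I\mid OV(r)\text{ and }OV(-r)\text{ are finite}\}.$$

**Lemma 3** *We have $W=F\cap(-F)$. Consequently, $W$ is a subspace containing $a^1,\dots,a^n$, and $OV$ is real-valued and sublinear on $W$.*

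*Proof:* Clearly $W\subseteq F\cap(-F)$. If $r,-r\in F$, then Lemma 2 gives

$$-\infty<OV(b)\le OV(b)+OV(r)+OV(-r),$$

so $r\in W$. In particular $OV(0)$ is finite, and $OV(0)=2\,OV(0)$ forces $OV(0)=0$. The remaining assertions follow from Lemma 2. □

Thus $W$ is a constraint space precisely when $b\in W$. We treat all spaces between $U$ and $W$ together. The case $Y=W$ of the next two theorems contains Theorems 4 and 6 of [9].

We use the Hahn-Banach theorem in the following form [7, Theorem 3.2]. *Let $p$ be a real-valued sublinear function on a real vector space. A linear functional that is defined on a subspace and is at most $p$ there has a linear extension to the whole space that is at most $p$ everywhere.*

**Theorem 2** *Let $b\in W$, and let $Y\subseteq W$ be a constraint space. For each $r\in Y$, some dual feasible functional on $Y$ is tight at $r$. In particular, strong duality holds on $Y$.*

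*Proof:* On $\mathbb Rr$, define $\psi(tr)=t\,OV(r)$. This also makes sense for $r=0$, as $OV(0)=0$. For $t\ge0$ we have $\psi(tr)=OV(tr)$. For $t<0$,

$$0=OV(0)\le OV(tr)+OV(-tr)=OV(tr)-\psi(tr).$$

By the Hahn-Banach theorem, $\psi$ extends linearly to $Y$ with $\psi\le OV$. The extension is dual feasible by Lemma 1. □

**Theorem 3** *Let $b\in W$, and let $Y\subseteq W$ be a constraint space. For $d\in Y$ and $\hat\epsilon>0$, the following are equivalent.*

*(i) Some dual feasible functional on $Y$ is tight at $b+\epsilon d$ for all $\epsilon\in[0,\hat\epsilon]$.*

*(ii) $OV(\alpha b+\beta(b+\epsilon d))=\alpha\,OV(b)+\beta\,OV(b+\epsilon d)$ for all $\alpha,\beta\ge0$ and $\epsilon\in[0,\hat\epsilon]$.*

*(iii) $OV(2b+\hat\epsilon d)=OV(b)+OV(b+\hat\epsilon d)$.*

*Hence dual pricing holds on $Y$ if and only if every $d\in Y$ admits an $\hat\epsilon>0$ satisfying (ii), or equivalently (iii).*

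*Proof:* If a dual feasible $\psi$ is tight at $r$ and $s$, and $\alpha,\beta\ge0$, then

$$\psi(\alpha r+\beta s)\le OV(\alpha r+\beta s)\le\alpha\,OV(r)+\beta\,OV(s)=\psi(\alpha r+\beta s),\tag{5}$$

so equality holds throughout. With $r=b$ and $s=b+\epsilon d$, this shows that (i) implies (ii). Condition (iii) is the case $\alpha=\beta=1$, $\epsilon=\hat\epsilon$ of (ii).

Assume (iii). By Theorem 2, some dual feasible $\psi$ is tight at $2b+\hat\epsilon d$. Then

$$\bigl[OV(b)-\psi(b)\bigr]+\bigl[OV(b+\hat\epsilon d)-\psi(b+\hat\epsilon d)\bigr]=0.$$

Both brackets are nonnegative by Lemma 1, so both vanish. By (5), $\psi$ is tight on the whole segment from $b$ to $b+\hat\epsilon d$, which is (i).

For the last assertion, note that every $d\in Y$ satisfies $b+d\in W\subseteq F$, and that (i) is the requirement of Definition 2. □

This completes the proof of Zhang's theorems. The rest of the section contains consequences of the argument.

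**Remark 1** Some nonconstructive principle is needed in Theorem 2. Take $I=\mathbb N$, $n=1$, $a^1\equiv1$, $c=1$, and $b(i)=-1/i$. Then $W=\ell_\infty$ and $OV(b)=0$. A dual feasible functional that is tight at $b$ gives a finitely additive probability on all subsets of $\mathbb N$. It vanishes on singletons, since the indicator of $\{j\}$ is at most $-jb$. The existence of such a probability cannot be proved in Zermelo-Fraenkel set theory without choice; see Lauwers [5].

The next statement contains Corollaries 1 and 2 of [9] and shows that their conditions coincide. Let $S$ be the set of dual feasible $\psi$ on $Y$ with $\psi(b)<OV(b)$, and let $\sup\emptyset=-\infty$.

**Corollary 1** *Let $b\in W$, and let $Y\subseteq W$ be a constraint space. The following conditions are equivalent, and they imply dual pricing on $Y$.*

*(a) $OV(-b)=-OV(b)$.*

*(b) $\sup_{\psi\in S}\psi(b)<OV(b)$.*

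*(c) For every $d\in Y$, some dual feasible functional is tight at both $b$ and $b+d$.*

*Proof:* By Lemma 1, the values $\psi(b)$ of dual feasible functionals lie in $[-OV(-b),OV(b)]$. Both endpoints occur by Theorem 2, so the whole interval occurs by convexity. Thus (a) and (b) each say that every dual feasible functional is tight at $b$. In that case, Theorem 2 with $r=b+d$ gives (c). Conversely, (c) with $d=-2b$ gives (a). Finally, (c) and (5) give dual pricing with $\hat\epsilon=1$. □

The assumption $b\in W$ can be dropped if the space is allowed to depend on $b$. For $r\in F$, put

$$W_r=\{y\in\mathbb R^I\mid tr+y\in F\text{ and }tr-y\in F\text{ for some }t\ge0\}.$$

If one value of $t$ works, then so does every larger value. The set $W_b$ contains $W$ and $b$, and it equals $W$ when $b\in W$.

**Theorem 4** *Assume only that $OV(b)$ is finite. Then $W_b$ is a constraint space, and strong duality holds on every constraint space $Y\subseteq W_b$. Dual pricing holds on such a $Y$ if and only if every $d\in Y$ with $b+d\in F$ admits an $\hat\epsilon\in(0,1]$ satisfying equation (iii) of Theorem 3.*

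*Proof:* Let $OV(r)$ be finite, and adjoin $r$ to the program as a new column with cost $OV(r)$. By (4) with $r$ in place of $b$, the enlarged program with right-hand side $r$ still has value $OV(r)$. It is feasible for a right-hand side $y$ exactly when $tr+y\in F$ for all large $t$. By Lemma 3, its space $W$ is therefore $W_r$, which is a subspace containing $a^1,\dots,a^n,r$. Theorem 2, applied to the enlarged program, gives a positive linear functional $\psi_r$ on $W_r$ with $\psi_r(a^k)=c_k$ and $\psi_r(r)=OV(r)$.

Restricting $\psi_b$ to $Y$ proves strong duality. By Lemma 1, it also shows that $OV$ is finite on $Y\cap F$.

Now let $d\in Y$ with $b+d\in F$, let $0<\hat\epsilon\le1$, and put $r=2b+\hat\epsilon d$. The cone generated by $b$ and $b+d$ lies in $Y\cap F$ and contains $r$. The identity $tr\pm y=(tb\pm y)+t(b+\hat\epsilon d)$ shows that $W_b\subseteq W_r$. Hence $\psi_r$ restricts to a dual feasible functional on $Y$ that is tight at $r$. With this functional, the proof that (i)–(iii) are equivalent applies unchanged. Since $\hat\epsilon$ can always be decreased in Definition 2, the result follows. □

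**Remark 2** The strong duality part of Theorem 4 also follows from Theorem 1 and Kantorovich's classical theorem on extending a positive functional from a majorizing subspace.

## 4 Two examples of Basu et al. revisited

We apply equation (iii) to two programs from [2], in the form given in [9, Section 4]. Both calculations use the following observation.

$(*)$ Suppose that a sequence $g$ tends to $0$ and has a positive term, and that $f(i)>g(i)$ for all $i$. Then $\sup g$ is attained, so $\sup f>\sup g$.

**Example 1** ([2, Example 5.14], [9, Example 3]) Minimize $x_1$ subject to

$$x_1+\frac{x_2}{i+j}\ge-\frac1{i^2}\qquad(i,j\in\mathbb N).$$

Since $a^1\equiv1$, every bounded function lies in $W$. This includes $b$ and $d(i,j)=1/i$. Letting $j\to\infty$ for a lower bound, and taking $x_2=0$ for an upper bound, we find

$$OV(\lambda b+\epsilon d)=\sup_i\Bigl(\frac\epsilon i-\frac\lambda{i^2}\Bigr).$$

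Thus $OV(b)=0$, and $(*)$ gives $OV(2b+\epsilon d)<OV(b+\epsilon d)$ for every $\epsilon>0$. So dual pricing fails on $W$.

**Example 2** ([2, Example 5.10], [9, Example 2]) Minimize $x_1$ subject to

$$x_1\ge-\lambda,\quad x_2\le\lambda,\quad x_3\le\lambda,\quad x_1+x_2\ge\epsilon,\quad x_1-\frac{x_2}i+\frac{x_3}{i^2}\ge0\quad(i\ge5).$$

In standard form the right-hand side is $\lambda b+\epsilon d$, where $b=(-1,-1,-1,0,0,\dots)$ and $d=(0,0,0,1,0,\dots)$. Letting $i\to\infty$ forces $x_1\ge0$. The point $0$ is feasible for $b$ and for $-d$, the point $(1,-1,-1)$ for $-b$, and $(1,0,0)$ for $d$. Hence $OV(b)=0$ and $b,d\in W$.

For $0<\epsilon\le1\le\lambda$ and a given $x_1\ge0$, the most favorable admissible choices are $x_2=\epsilon-x_1$ and $x_3=\lambda$. Therefore

$$OV(\lambda b+\epsilon d)=\sup_{i\ge5}\frac{\epsilon i-\lambda}{i(i+1)}.$$

By $(*)$, equation (iii) fails for every $\hat\epsilon\in(0,1]$. So dual pricing fails on $W$ here as well.

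## 5 Conclusions

Dual feasible solutions are exactly the linear minorants of the optimal value function. For $b\in W$, strong duality on $W$ follows by choosing a minorant that is tight at $b$, and Zhang's pricing criterion follows by choosing one that is tight at $2b+\hat\epsilon d$. The second choice replaces the constructions and sign cases of [9] by the fact that two nonnegative numbers with sum zero both vanish. It also reduces the criterion to one equation for each perturbation. For any $b$ with finite optimal value, the same equation, with $b+d$ feasible and $\hat\epsilon\le1$, characterizes dual pricing on $W_b$.
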